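# A Square-Root Law for the Coupon Collector with $d$ Choices and an Arbitrary Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A collector is offered $d$ random coupons out of $N$ in each run and keeps one. He stops when his coupons form a member of a given increasing family. Suppose that the family has a $p$-spread random member with at most $\ell$ coupons, where $\ell\ge2$. For $d=1$, the fractional Kahn–Kalai theorem shows that $O(pN\log\ell)$ runs suffice on average. We prove that $O\big(pN(\log \ell/\sqrt d+\log 2d)\big)$ runs suffice for every $d$. For large $\ell$ and every $d\le(\log\ell/\log\log\ell)^2$, we construct a family on which every strategy needs $\Omega(pN\log\ell/\sqrt d)$ runs on average. In this range the worst-case gain from $d$ choices is therefore of order $\sqrt d$, and not the factor $d$ known for complete sets of coupons. A collector who sees all offers in advance needs only $O\big(pN(1+\log\ell/d)\big)$ runs on average.

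## 1. Introduction

Collecting $n$ coupons by uniform sampling takes about $n\log n$ runs. Xu and Tang [1] let the collector pick one of $d$ coupons in each run. They found that, for fixed $d$ and a fixed number of complete sets, the time is divided by $d$. To first order, he does as well as if he could keep everything he is offered.

The same logarithm appears when random edges are added until they contain a Hamilton cycle, a spanning tree or a hypergraph perfect matching. The Kahn–Kalai theorems [2, 3] bound its cost for every increasing property. This suggests asking whether the observation in [1] is equally general. How much of the logarithm can $d$ choices remove, whatever the collector is trying to build?

Let $X$ be a set of $N$ coupons. A *target* is a nonempty family $\mathcal F$ of subsets of $X$ that is closed under taking supersets and does not contain $\emptyset$. In each run the collector sees a uniformly random $d$-subset of $X$, independent of the past, where $1\le d\le N$. He keeps one of these coupons. Let $D^d_{\mathcal F}$ be the number of runs until his coupons form a member of $\mathcal F$, under a strategy that minimizes the mean. The one-set problem of [1] is the case $\mathcal F=\{X\}$.

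A random set $A$ is *$p$-spread* if $P(S\subseteq A)\le p^{|S|}$ for every $S$. We call $\mathcal F$ a *$(p,\ell)$-target* if it has a $p$-spread random member $A$ with $|A|\le\ell$ always. Note that $1\le E|A|\le pN$. Without the size restriction, the least possible $p$ is within a constant factor of Talagrand's fractional expectation threshold (see [2]). Define
$$G(\ell,d)=\sup\frac{E(D^d_{\mathcal F})}{pN},$$
where the supremum is over all $N\ge d$, all $p\le1$ and all $(p,\ell)$-targets. It is known that $G(\ell,1)=\Theta(\log\ell)$. Our main result is that, for large $\ell$,
$$G(\ell,d)=\Theta\!\left(\frac{\log\ell}{\sqrt d}\right)\qquad\text{whenever}\quad 1\le d\le\left(\frac{\log\ell}{\log\log\ell}\right)^2. \tag{1}$$
Logarithms are natural, and implied constants are absolute unless we say otherwise.

Section 2 reviews earlier work. Sections 3 and 4 prove the lower and upper bounds, and Section 5 combines them. Section 6 shows that foresight restores the factor $d$. Section 7 gives examples.

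## 2. Existing Results

- **Complete sets, $d\ge1$.** For $m$ sets of $n$ coupons, Xu and Tang [1] prove that the mean time with $d$ choices is at most $1/d$ times the mean time with one choice, plus $mn(1-1/d)$. Doumas and Spektor [4] give finer asymptotics for $m=1$.

- **Arbitrary targets, $d=1$.** Frankston, Kahn, Narayanan and Park [2], building on Alweiss, Lovett, Wu and Zhang [5], show that a random set of density $O(p\log\ell)$ is likely to belong to a given $(p,\ell)$-target. Park and Pham [3] prove the corresponding bound for the integral expectation threshold.

- **Particular graph targets, $d>1$.** When coupons are edges, our model is essentially the Achlioptas process. Krivelevich, Lubetzky and Sudakov [6] build a Hamilton cycle in $(1+o(1))n\log n/(2d)$ runs for $d=o(\log n)$, so the gain is again $d$. Anastos [7] settles the range $d=\Theta(\log n)$. Frieze, Krivelevich and Michaeli [8] introduced a related model with separate limits on the edges seen and the edges bought. Graph factors in that model are treated in [9].

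- **Arbitrary targets, $d>1$.** We know of no published general bound that improves on the case $d=1$. The proofs in [2, 3] use about $\log\ell$ independent random sets, and decide which coupons matter only after seeing all of them. A collector who must discard most coupons on arrival cannot follow these proofs.

## 3. Lower Bound on $E(D^d_{\mathcal F})$

Our target is a sequence of classic coupon problems of rapidly growing size. The coupons used at earlier levels determine which coupons are useful at the next level. This forces a logarithmic wait at level after level.

**Theorem 1.** *Let $\ell$ be sufficiently large, let $1\le d\le\log^2\ell$, and put*
$$\lambda=\min\left\{\frac{\log\ell}{\sqrt d},\ \frac{\log^2\ell}{d\log\log\ell}\right\}.$$
*For some $N$ and $p$ there is a $(p,\ell)$-target with $E(D^d_{\mathcal F})\ge\lambda pN/500$.*

### 3.1 The target

Let $y=\max\{\log\ell/\sqrt d,\ \log\log\ell\}$, so that $\lambda=\log^2\ell/(dy)\le y\le\log\ell$. Put
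$$R=\lceil e^{3y}\rceil,\qquad b_j=\lceil\sqrt\ell\,\rceil R^{j-1}.$$
Let $h$ be the largest index with $b_h\le\ell/2$. Then
$$\frac{\log\ell}{12y}\le h\le\log\ell .$$

Set $u=\ell^3$ and $p=1/u$. The set $X$ is the disjoint union of $h$ *levels*. Level $j$ consists of $b_j$ disjoint *blocks*, each with $M_j=4ub_h/b_j$ coupons. Thus $N=4uhb_h\le\ell^5$ and $pN=4hb_h$. We also write
$$t=\lfloor\lambda pN/250\rfloor\le\ell\log^2\ell,\qquad m_j=b_je^{-y/4}\ge\ell^{1/4}.$$

A *$j$-path* consists of one coupon from each block of levels $1,\dots,j$. The empty set is the only $0$-path. For each $(j-1)$-path $\pi$ and each $i\le b_j$, we will fix a $u$-subset $\Gamma_i(\pi)$ of block $i$ of level $j$.

The empty path is *valid*. A $j$-path is valid if its first $j-1$ levels form a valid path $\pi$ and its last level has one coupon from each $\Gamma_i(\pi)$. Let $\mathcal F$ be the family of sets that contain a valid $h$-path.

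Choosing the coupons uniformly, level by level, gives a $p$-spread valid path of size at most $2b_h\le\ell$. So $\mathcal F$ is a $(p,\ell)$-target for any choice of the sets $\Gamma_i(\pi)$.

For $K\subseteq X$ and a $(j-1)$-path $\pi$, let $g(\pi,K)$ be the number of sets $\Gamma_i(\pi)$ disjoint from $K$. Level $j$ is *light* in $K$ if it contains at most $2t/h$ coupons of $K$. The path $\pi$ is *advanced* for $K$ if level $j$ is light in $K$ and $g(\pi,K)<m_j/2$.

**Lemma 1.** *The sets $\Gamma_i(\pi)$ can be chosen so that, for every $K$ with $|K|\le t$ and every $j\le h$, fewer than $\ell$ advanced $(j-1)$-paths have at most one coupon outside $K$.*

*Proof.* Choose all the sets independently and uniformly. Fix $K$ and a level $j$ that is light in $K$. If $K$ has $k_i$ coupons in block $i$, then $\Gamma_i(\pi)$ misses $K$ with probability at least
$$\left(1-\frac{u}{M_j-t}\right)^{k_i}\ge e^{-2uk_i/M_j}.$$
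Here we used $t\le u\le M_j/4$. The average of $2uk_i/M_j$ over the blocks is at most $t/(hb_h)\le y/4$. By convexity, $E\,g(\pi,K)\ge m_j$. Chernoff's bound shows that $\pi$ is advanced with probability at most $e^{-m_j/8}$. These events are independent for different $\pi$.

A $(j-1)$-path has at most $2b_j/R\le2m_j/\log^2\ell$ coupons. The number of such paths with at most one coupon outside $K$ is therefore at most
$$(N+1)(t+1)^{2m_j/\log^2\ell}\le e^{m_j/16}.$$
So $\ell$ of them are advanced with probability at most $e^{-\ell m_j/16}\le\exp(-\ell^{5/4}/16)$. There are at most $h(N+1)^t\le\exp(7\ell\log^3\ell)$ pairs $(K,j)$, and a union bound finishes the proof. $\square$

### 3.2 Proof of Theorem 1

Fix the sets from Lemma 1 and any strategy. Let $K_\tau$ be the collection after $\tau$ runs, continuing arbitrarily after the target is reached. Put $w=\lfloor pN\log\ell/(10d)\rfloor$. We consider two unlikely events.

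**The event $\mathcal B_1$.** At some run $\tau\le t$, the coupon kept completes a path that is advanced for $K_\tau$.

If this path is a $(j-1)$-path, the new coupon is not in level $j$. The path was therefore already advanced for $K_{\tau-1}$. By Lemma 1, at most $h\ell$ coupons can have this effect in a given run. Hence
$$P(\mathcal B_1)\le th\ell d/N=o(1).$$

**The event $\mathcal B_2$.** For some $\tau\le t$, a path $\pi\subseteq K_\tau$ is advanced for $K_\tau$ and satisfies $g(\pi,K_\tau)\ge\ell^{1/5}$ and $g(\pi,K_{\tau+w})=0$.

For a fixed path, a run lowers $g$ by at most one, and does so with conditional probability at most $gd/(pN)$. Let $\varphi(g)=\binom{g+30}{30}^{-1}$, so that $\varphi(g-1)/\varphi(g)=1+30/g$. Each run multiplies the conditional mean of $\varphi(g)$ by at most $1+30d/(pN)$. Starting from $g\ge\ell^{1/5}$, the probability of reaching zero within $w$ runs is thus at most
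$$\varphi(g)\,e^{30dw/(pN)}\le30!\,\ell^{-6}\ell^{3}.$$
For each $\tau$, Lemma 1 leaves at most $h\ell$ paths to consider. Hence $P(\mathcal B_2)=o(1)$.

Suppose that neither event occurs and that $K_t$ contains a valid $h$-path. Let $\pi_j$ consist of its first $j$ levels. Let $\tau_j$ be the first time at which the collection contains $\pi_j$, with $\tau_0=0$.

Consider a level $j$ that is light in $K_t$. Since $g(\pi_{j-1},K_{\tau_j})=0$, there is a first time $\tau\in[\tau_{j-1},\tau_j]$ at which $\pi_{j-1}$ is advanced. We have $\tau>\tau_{j-1}$. For $j>1$ this holds because $\mathcal B_1$ does not occur, and for $j=1$ because $K_0=\emptyset$. It follows that
$$g(\pi_{j-1},K_\tau)\ge m_j/2-1\ge\ell^{1/5}.$$
Since $\mathcal B_2$ does not occur, $\tau_j-\tau_{j-1}\ge w+1$.

At least $h/2$ levels are light in $K_t$. Therefore
$$t\ge\frac h2(w+1)\ge\frac{\log\ell}{24y}\cdot\frac{pN\log\ell}{10d}=\frac{\lambda pN}{240},$$
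which contradicts the definition of $t$. So $P(D^d_{\mathcal F}>t)\ge1/2$ for large $\ell$, and the theorem follows. $\square$

## 4. Upper Bound on $E(D^d_{\mathcal F})$

The collector will *imagine* a random member of the target. In successive rounds he replaces its imagined coupons by real ones, which he takes from a stock of random coupons. Two facts make this work. First, the same stock can be reused in every round after a small repair. Second, once a small core of the imagined member is real, every other coupon can be replaced at a geometric rate. The core is obtained by applying the same method recursively.

### 4.1 The value function

Put $a=N/d$. For a function $U$ on the subsets of $X$, write $\Delta_xU(K)=U(K)-U(K\cup\{x\})$. Call $U$ *admissible* if it is nonnegative, nonincreasing, and satisfies
$$\sum_{x\in X}\big(\Delta_xU(K)-1\big)_+\le a\qquad\text{for all }K. \tag{2}$$
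If $U$ is admissible, so is $K\mapsto U(K_0\cup K)$ for any $K_0$.

Let $V(K)$ be the least expected number of further runs for a collector who owns $K$. Thus $V(\emptyset)=E(D^d_{\mathcal F})$, and $V$ vanishes on $\mathcal F$.

**Lemma 2.** *The function $V$ is admissible.*

*Proof.* The function is finite, and it is nonincreasing because extra coupons can be ignored. Suppose that $S=\{x:\Delta_xV(K)>1\}$ is nonempty. The collector may wait for an offer that meets $S$, keep a uniformly chosen offered coupon of $S$, and then play optimally. By symmetry, this coupon is uniform on $S$. The mean wait is at most
$$\frac1{1-(1-|S|/N)^d}\le1+\frac a{|S|}.$$
This is a weak form of an inequality in [1], and it follows from $(1-v)^d\le1/(1+dv)$ for $0\le v\le1$. So the average of $\Delta_xV(K)$ over $S$ is at most $1+a/|S|$, which is (2). $\square$

**Lemma 3.** *Let $U$ be admissible. Let $B$ contain each coupon independently, with probabilities at most $1-e^{-\beta}$. Then*
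$$U(K)\le E\,U(K\cup B)+a\beta+E|B|.$$

*Proof.* Add the coupons of $B$ during the time interval $[0,1]$, using independent exponential clocks of rates at most $\beta$. Adding $x$ lowers $U$ by at most $1+(\Delta_xU-1)_+$. The first terms sum to at most $|B|$. By (2), the second terms accumulate at expected rate at most $a\beta$. $\square$

### 4.2 Reusing the stock

Until the proof of Theorem 2, assume $p\le1/15$ and fix an integer $L\ge1$. Put
$$r=1-(1-e^2p)^{2L},\qquad\beta=21Lp,\qquad s=\beta N.$$
Then $r\le1-e^{-\beta}$, both $rN$ and $pN$ are at most $s$, and $a\beta=s/d$.

Let $X_r$ denote a random set containing each coupon independently with probability $r$. Define
$$\overline U(K)=E\,U(K\cup X_r).$$
The next lemma bounds the cost of taking coupons out of the stock and then making the stock independent of them. Its proof uses Marton's coupling [10].

**Lemma 4.** *Let $U$ be admissible. Let $Y$ have the law of $X_r$, let $T\subseteq Y$ be any random subset, and put $k=E|T|$. Then, for every fixed $K$,*
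$$\overline U(K)\le E\,\overline U(K\cup T)+s/d+2s^{3/4}k^{1/4}.$$

*Proof.* We may assume that $K=\emptyset$ and $k>0$. Order $X$. For $z\notin T$, let $q_z$ be the conditional probability that $z\in Y$, given $T$ and the part of $Y$ preceding $z$.

Generate $T$ first. Then take independent uniform variables $\xi_z\in[0,1]$, and put $z\notin T$ in $Y$ when $\xi_z\le q_z$. The set $W=\{z:\xi_z\le r\}$ has the law of $X_r$ and is independent of $T$.

Given $(T,Y)$, each $z\notin Y$ lies in $W$ independently, with probability $(r-q_z)_+/(1-q_z)\le r$. Apply Lemma 3 with $B=W\setminus Y$, and use $T\cup W\subseteq Y\cup W$. This gives
$$\overline U(\emptyset)=E\,U(Y)\le E\,\overline U(T)+s/d+E\sum_{z\notin T}(r-q_z)_+. \tag{3}$$

Write $I(q,r)$ for the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(r)$. Write $P(T)$ and $P(T\mid Y)$ for the probabilities of the realized value of $T$. The chain rule and Bayes' formula give
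$$E\sum_{z\notin T}I(q_z,r)=E\log\frac{r^{|T|}P(T\mid Y)}{P(T)}\le E\log\frac{r^{|T|}}{P(T)}.$$
Let $v=\sqrt{k/s}$. By Jensen's inequality, the right side is at most
$$k\log\frac1v+\log\sum_{S\subseteq X}(vr)^{|S|}\le\frac kv+vs=2\sqrt{ks}.$$
For $q\le r$ we have $I(q,r)\ge(r-q)^2/(2r)$, since the second derivative in $q$ is at least $1/r$. By the Cauchy–Schwarz inequality, the last term of (3) is at most
$$\big(2rN\cdot2\sqrt{ks}\big)^{1/2}\le2s^{3/4}k^{1/4}.\qquad\square$$

### 4.3 Resampling with marks

The next lemma is the spread lemma of [2, 5], in the resampling form found in Tao [11] and in Mossel, Niles-Weed, Sun and Zadik [12]. We apply it to marked coupons, so that a coupon which is not replaced keeps its mark. We include the proof.

**Lemma 5.** *Let $A$ be $p$-spread, and let $C$ be any function with $C(A)\subseteq A$. Let $W$ have the law of $X_r$, independently of $A$. There is a randomized rule that produces from $(A,W)$ a set $A'$ with the law of $A$, such that*
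$$A'\setminus W\subseteq A,\qquad C(A')\setminus W\subseteq C(A),\qquad E|A'\setminus W|\le e^{-L}E|A|.$$

*Proof.* We begin with one step, on any finite ground set. Let $B$ be $p$-spread with law $\mu$. Let $Y$ be the union of $B$ and an independent random set of density $r_0=e^2p$. Draw $B'$ from the conditional law of $B$ given $Y$, using fresh randomness. We claim that
$$E|B\cap B'|\le E|B|/e. \tag{4}$$

Define
$$Z=\sum_{S\subseteq Y}\mu(S)r_0^{-|S|},\qquad Z^*=\sum_{S\subseteq Y}\mu(S)r_0^{-|S|}e^{|S\cap B|}.$$
The likelihood ratio of $Y$ with respect to a random set of density $r_0$ is $Z$. Hence $E\log Z\ge0$. The conditional law of $B'$ is proportional to the terms of $Z$, so Jensen's inequality gives
$$E|B\cap B'|\le E\log(Z^*/Z)\le E\log Z^*.$$
By the spread condition,
$$E(Z^*\mid B)=\sum_S\mu(S)(e/r_0)^{|S\cap B|}\le\sum_{S'\subseteq B}(ep/r_0)^{|S'|}=(1+1/e)^{|B|}.$$
A second application of Jensen's inequality proves (4).

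Now mark the coupons of $A$ by setting
$$\widehat A=\big(C(A)\times\{1\}\big)\cup\big((A\setminus C(A))\times\{0\}\big).$$
This is a $p$-spread subset of $X\times\{0,1\}$. Let $W_1,\dots,W_L$ be independent random subsets of $X\times\{0,1\}$ of density $r_0$, independent of $A$. The projection of their union onto $X$ has the law of $X_r$, so we may take it to be $W$.

Starting from $A_0=A$, define
$$B_i=\widehat A_i\setminus(W_1\cup\dots\cup W_i).$$
Draw $A_{i+1}$ from the conditional law of $A_i$ given $W_1,\dots,W_i$ and $B_i\cup W_{i+1}$. Every $A_i$ has the law of $A$.

The set $B'=\widehat A_{i+1}\setminus(W_1\cup\dots\cup W_i)$ lies in $B_i\cup W_{i+1}$. Therefore $B_{i+1}\subseteq B_i\cap B'$, and in particular $B_i\subseteq\widehat A$ for all $i$. Since $A$ is independent of the sets $W_i$, the set $B_i$ is $p$-spread conditionally on $W_1,\dots,W_i$. Applying (4) under this conditioning gives $E|B_{i+1}|\le E|B_i|/e$.

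Take $A'=A_L$. For each $x\in A'\setminus W$, the marked copy of $x$ in $\widehat{A'}$ lies in $B_L\subseteq\widehat A$. All three assertions follow. $\square$

### 4.4 The core

Lemma 5 controls only the average chance that a coupon survives a round. If one rule were used repeatedly, the survivors could settle in positions where they are hard to replace. We prevent this by using a different rule in each round and designing the rules from the last round backwards.

**Lemma 6.** *Let $U$ be admissible, let $A$ be $p$-spread with $E|A|\le k$, and let $J\ge1$ be an integer. Put $\theta=e^{-L/2}$. There is a function $C$ with $C(A)\subseteq A$ and $E|C(A)|\le J\theta k$, such that*
$$E\,\overline U(C(A))\le E\,\overline U(A)+J\big(s/d+2s^{3/4}k^{1/4}\big)+\theta^Jk\,U(\emptyset). \tag{5}$$

*Proof.* Set $C_0(A)=\emptyset$. Given the function $C_j$, let *rule $j$* be the rule that Lemma 5 provides for $C_j$. Under this rule, define
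$$\sigma_j(A,x)=P(x\in A'\setminus W\mid A),$$
and put
$$C_{j+1}(A)=C_j(A)\cup\{x\in A:\sigma_j(A,x)>\theta\}.$$
Since $E\sum_x\sigma_j(A,x)\le\theta^2k$, this step adds at most $\theta k$ coupons on average. So $C=C_J$ satisfies $E|C(A)|\le J\theta k$.

We now use the rules in reverse order. Start with $A_J=A$ and $H_J=A\setminus C_J(A)$. For $j=J-1,\dots,0$, take a fresh copy $W_j$ of $X_r$ and obtain $A_j$ from $(A_{j+1},W_j)$ by rule $j$. Put
$$H_j=(H_{j+1}\cap A_j)\setminus W_j.$$
The set $H_j$ consists of the coupons that are still only imagined. Every $A_j$ has the law of $A$.

We claim that $H_j\cap C_j(A_j)=\emptyset$ for all $j$. This holds for $j=J$. If $x\in H_j\cap C_j(A_j)$ with $j<J$, then $x\notin W_j$, and Lemma 5 gives
$$x\in C_j(A_{j+1})\subseteq C_{j+1}(A_{j+1}).$$
Since $x\in H_{j+1}$, this contradicts the claim for $j+1$.

Consequently every $x\in H_{j+1}$ has $\sigma_j(A_{j+1},x)\le\theta$. It follows that $E|H_j|\le\theta E|H_{j+1}|$, and therefore
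$$P(H_0\ne\emptyset)\le\theta^Jk. \tag{6}$$

Let $K_j=A_j\setminus H_j$ and $T_j=A_j\cap W_j$. Then $K_j\subseteq K_{j+1}\cup T_j$ and $E|T_j|\le k$. Apply Lemma 4 conditionally on everything chosen before $W_j$, and then average. Since $\overline U$ is nonincreasing and $k^{1/4}$ is concave,
$$E\,\overline U(K_{j+1})\le E\,\overline U(K_j)+s/d+2s^{3/4}k^{1/4}.$$
Sum over $j$. We have $K_J=C(A)$, and $K_0=A_0$ unless $H_0\ne\emptyset$. Together with (6), this proves (5). $\square$

### 4.5 The bound

**Theorem 2.** *For $\ell\ge2$, every $(p,\ell)$-target and every $1\le d\le N$ satisfy*
$$E(D^d_{\mathcal F})=O\!\left(pN\left(\frac{\log\ell}{\sqrt d}+\log 2d\right)\right).$$

*Proof.* Suppose first that $p>1/15$, and fix $A\in\mathcal F$ with $|A|\le\ell$. By (2), for each $K\subsetneq A$ some $x\in A\setminus K$ has $\Delta_xV(K)\le1+a/|A\setminus K|$. Adding such coupons one by one gives $V(\emptyset)\le N+a(1+\log\ell)$, which suffices.

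Now let $p\le1/15$, and choose
$$J=\lceil\sqrt d\,\rceil,\qquad L=\left\lceil\frac{4\log(4\ell)}J+8\log J\right\rceil.$$
Then
$$J^2\le4d,\qquad J^2e^{-L/4}\le1,\qquad J\theta\le e^{-L/4},\qquad2\ell e^{-LJ/4}\le\tfrac12. \tag{7}$$

Let $U$ be admissible, and let $B$ be $p$-spread with $E|B|=k$. A random subset of a $p$-spread set is again $p$-spread. We may therefore apply Lemma 6 to $B$, then to its core, and so on, $J$ times in all. The last core is nonempty with probability at most $(J\theta)^Jk$. Adding the resulting inequalities (5) and using $J\theta^J\le(J\theta)^J$, we obtain
$$\overline U(\emptyset)\le E\,\overline U(B)+J^2\big(s/d+2s^{3/4}k^{1/4}\big)+2e^{-LJ/4}k\,U(\emptyset). \tag{8}$$

Before using (8), we shrink the target once. Let $A$ be a $p$-spread member of $\mathcal F$ with $|A|\le\ell$. Apply Lemma 5 with $C=\emptyset$, and put $B=A'\setminus W$. Then $W\cup B\in\mathcal F$ and $E|B|\le e^{-L}s$. Since $B\subseteq A$, the set $B$ has at most $\ell$ coupons and is $p$-spread conditionally on $W$.

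Apply (8) conditionally on $W$, with $U(K)=V(W\cup K)$. Here $\overline U(B)=0$ and $U(\emptyset)\le V(\emptyset)$. Let $W'$ be an independent copy of $W$. Averaging over $W$ and using concavity and (7), we get
$$E\,V(W\cup W')\le J^2\big(s/d+2se^{-L/4}\big)+\tfrac12V(\emptyset)\le6s+\tfrac12V(\emptyset).$$
Two applications of Lemma 3 give
$$V(\emptyset)\le E\,V(W\cup W')+4s.$$
Hence $V(\emptyset)\le20s=420LpN$, as required. $\square$

## 5. An Asymptotic Analysis ($\ell\to\infty$)

The two bounds now give (1).

**Theorem 3.** *Let $\ell$ be sufficiently large, and put $d_0=\lfloor(\log\ell/\log\log\ell)^2\rfloor$. If $1\le d\le d_0$, then*
$$G(\ell,d)=\Theta\big(\log\ell/\sqrt d\,\big).$$
*If $d>d_0$, then $G(\ell,d)\ge1$ and $G(\ell,d)=O(\log\log\ell)$.*

*Proof.* For $d\le d_0$ we have $\log2d\le3\log\log\ell\le3\log\ell/\sqrt d$. Also, $\lambda=\log\ell/\sqrt d$ in Theorem 1. So Theorems 1 and 2 match.

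For $d>d_0$, the collector can restrict each offer to a random $d_0$-subset, which gives the upper bound. The family of all nonempty sets, with $p=1/N$, gives the lower bound. $\square$

We can also compare $d$ choices with one choice on the same target.

**Corollary 1.** *Let $\ell$ be sufficiently large and $1\le d\le d_0$. Every $(p,\ell)$-target with $E(D^1_{\mathcal F})\ge\alpha pN\log\ell$ satisfies*
$$E(D^1_{\mathcal F})/E(D^d_{\mathcal F})=\Omega(\alpha\sqrt d\,).$$
*For the target of Theorem 1, this ratio is $O(\sqrt d\,)$.*

*Proof.* The first statement follows from Theorem 3. The second follows from Theorem 1 and from Theorem 2 with one choice. $\square$

In particular, for every sufficiently large fixed $d$, the factor $d$ of [1] fails for some targets.

## 6. A Collector with Foresight

The loss from $d$ to $\sqrt d$ comes from having to choose before later offers are known. The following proof uses the random colouring idea of Bell, Frieze and Marbach [13].

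**Theorem 4.** *Let $\ell\ge2$. A collector who knows all offers in advance, but still keeps one coupon per run, can reach any $(p,\ell)$-target in $O\big(pN(1+\log\ell/d)\big)$ runs on average.*

*Proof.* Condition the spread member $A$ on the event $|A|\le2pN$, which has probability at least $1/2$. It is then $2p$-spread. Put
$$L=\lceil\log2\ell\rceil,\qquad M=\lceil84pN(1+L/d)\rceil.$$
Give the coupons of $A$ distinct colours, chosen uniformly from $\{1,\dots,M\}$. The result is a $(4p/M)$-spread subset of $X\times\{1,\dots,M\}$.

We have $4p/M\le1/15$ and $21L\cdot4p/M\le d/N$. By Lemma 5, a random subset of this ground set of density $1-e^{-d/N}$ contains a member of $\mathcal F$ with distinct colours with probability at least $1-\ell e^{-L}\ge1/2$.

To generate that random subset, draw for each colour a Poisson$(d)$ number of independent uniform coupons. Any $d$ such draws can be coupled to lie inside one offer. Give each colour its own runs, of which it needs at most two on average. Coupons of distinct colours then occur in distinct runs, so all of them can be kept.

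Repeat independently after a failure. By Wald's identity, the mean number of runs is at most $4M$. $\square$

For large $\ell$ and $d\le\log\ell$, foresight therefore saves a factor $\Omega(\sqrt d\,)$ on the target of Theorem 1.

## 7. Examples

### 7.1 Spanning structures

Each of the following is a $(p,\ell)$-target with $pN=O(\ell)$. In the first two cases the constant depends on the fixed parameter.

| Target | Coupons | $\ell$ | Source of the spread bound |
|---|---|---|---|
| Perfect matching in a $k$-uniform hypergraph, $k$ fixed, $k\mid n$ | $k$-subsets of $n$ vertices | $n/k$ | [2] |
| Copy of a given spanning tree of bounded maximum degree | Edges of $K_n$ | $n-1$ | [2] |
| Latin square of order $n$ | Triples (row, column, symbol) | $n^2$ | [14, 15] |

With one choice, each requires order $\ell\log n$ runs, because every vertex or cell must be covered. Theorem 2 gives
$$O\big(\ell(\log n/\sqrt d+\log2d)\big)$$
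runs with $d$ choices. We do not claim that this is sharp for these particular targets.

### 7.2 Time against budget

Suppose that independent uniform coupons arrive one at a time, and each must be bought or rejected at once. This is the version with replacement of the model in [8].

Let $V(K)$ now be the least expected value of
$$(\text{coupons bought})+(\text{coupons seen})/d.$$
Waiting for a coupon of a set $S$ and buying it costs $1+a/|S|$ on average. So the proof of Lemma 2 applies, and this $V$ is admissible. The proof of Theorem 2 uses only that $V$ is admissible and vanishes on $\mathcal F$.

Let $\ell$ be large and $\log\log\ell\le b\le\log\ell$. Take $d=\lceil(\log\ell/b)^2\rceil$. Then every $(p,\ell)$-target can be reached by a strategy that, on average, buys $O(bpN)$ coupons and sees $O(pN\log^2\ell/b)$ coupons.

## 8. Conclusion and Future Work

For large $\ell$ and $d\le(\log\ell/\log\log\ell)^2$, we have determined the worst-case collection time over all $(p,\ell)$-targets up to a constant factor. Choice divides the Kahn–Kalai logarithm by $\sqrt d$. In the lower bound this is the cost of waiting at about $\sqrt d$ successive levels. In the upper bound it is the number of nested cores.

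For larger $d$, Theorem 3 leaves a gap of order $\log\log\ell$. Theorem 1 does show that $G(\ell,d)$ is unbounded when $d=o(\log^2\ell/\log\log\ell)$. It would also be useful to characterize the targets that gain the full factor $d$, as complete sets of coupons and Hamilton cycles do. Finally, our resampling rules need not be efficiently computable, and we have not addressed the cost of finding a good strategy.

## References

[1] W. Xu and A. K. Tang. A generalized coupon collector problem. arXiv:1010.5608 (2010).

[2] K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194 (2021).

[3] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37 (2024).

[4] A. V. Doumas and S. Spektor. Two multi-draw coupon collector models with different retention rules. arXiv:2607.01463 (2026).

[5] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194 (2021).

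[6] M. Krivelevich, E. Lubetzky and B. Sudakov. Hamiltonicity thresholds in Achlioptas processes. *Random Structures Algorithms* 37 (2010).

[7] M. Anastos. Constructing Hamilton cycles and perfect matchings efficiently. arXiv:2209.09860 (2022).

[8] A. Frieze, M. Krivelevich and P. Michaeli. Fast construction on a restricted budget. arXiv:2207.07251 (2022).

[9] A. Espuny Díaz, F. Garbe, T. Naia and Z. Smith. Graph factors and powers of Hamilton cycles in the budget-constrained random graph process. arXiv:2502.20870 (2025).

[10] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6 (1996).

[11] T. Tao. The sunflower lemma via Shannon entropy. Blog post, *What's new* (2020).

[12] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347 (2022).

[13] T. Bell, A. Frieze and T. G. Marbach. Rainbow thresholds. arXiv:2104.05629 (2021).

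[14] V. Jain and H. T. Pham. Optimal thresholds for Latin squares, Steiner triple systems, and edge colorings. arXiv:2212.06109 (2022).

[15] P. Keevash. The optimal edge-colouring threshold. arXiv:2212.04397 (2022).
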